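# Exact high-bandwidth limits of cautious drift compensation in VFO-ADR path following of underactuated spatial vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VFO-ADR path-following controller of Łakomy and Michałek adds fractions $\delta_p,\delta_o$ of the estimated linear and angular velocity errors to its commands. We determine which fractions are admissible for the nonlinear six-degree-of-freedom closed loop. The vehicle has diagonal inertia and equal sway and heave masses, and the observer has one large bandwidth. The answer is given by four polynomials that do not involve the path, the damping, the disturbances or the feedback gains. If one of them has a root with positive real part, almost no solution stays near the intended regime of motion. If all are Hurwitz, $\delta_p>0$ and the surge gain is large, then solutions starting near that regime stay in any given compact tube which the guiding field enters at an angle above $\arcsin\frac{1-\delta_p}{1+\delta_p}$. This holds under a no-stall inequality, as long as the pitch avoids $\pm\pi/2$, and the angle cannot be reduced. For exactly known inertia and isotropic mass, the upper limit of $\delta_p$ is $8/9$. If also $\delta_o=1$, there is a lower limit $(3-\sqrt{17/3})^3\approx0.238$, so too much caution destabilizes the loop as well.

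**Nomenclature**

| Symbol | Meaning |
|---|---|
| $\eta_p$, $\eta_o=(\phi,\theta,\psi)$, $V=\dot\eta_p$ | position, Euler angles, velocity |
| $R$, $b=Re_1$, $\Pi=I-bb^\top$ | attitude, surge axis, transversal projection |
| $h$, $h^*$ | convergence vector field and its compensated version |
| $\hat\epsilon$, $\hat d$ | estimates of the velocity error and the total disturbance |
| $\tilde y$, $\omega$ | innovation and bandwidth of the observer |
| $\mu$, $\lambda_i$ | mass ratio, ratios of true to assumed input gains |

## 1. Introduction

A vehicle without sway and heave actuators drifts sideways whenever it turns or meets a cross force. Łakomy and Michałek [1] address this with a cascade that measures only position and attitude. An outer Vector Field Orientation (VFO) law [2] commands velocities, and an inner Active Disturbance Rejection (ADR) law [4] tracks them. The velocity errors estimated by the inner Extended State Observer (ESO) are returned to the outer law with weights $\delta_p\in[0,1)$ and $\delta_o\in[0,1]$. This *cautious compensation* comes from work on wheeled robots [3].

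How cautious does it have to be? The bounds in [1] do not restrict the weights further, but they presuppose a bound on the derivative of the total disturbance. That disturbance contains the commanded acceleration, which now depends on the observer state. Compensation therefore closes a loop that is as fast as the observer itself.

Singular perturbation analysis of ESO-based control is well established [5, 6]. The closest result to ours is the necessary and sufficient Hurwitz test for an uncertain input gain in [7]. It concerns a reference that does not depend on the observer, and our polynomials reduce to a test of that kind at $\delta_p=\delta_o=0$. Among recent vehicle results, [8] treats a fully actuated vehicle with a filtered input. The underactuated design in [9] assumes that the trajectory remains in a compact operating set.

It is also known that sideslip compensation makes the yaw-rate command depend on the yaw rate [10, 11]. Those designs resolve the loop algebraically, using the model and measured velocities. The planar results [11, 12] achieve exact path following and bound the sway under a condition on the curvature.

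In this article the loop is resolved by the observer alone, as in [1]. We find its exact high-bandwidth stability region and prove a positive and a negative statement for the nonlinear system. The positive statement is local and gives a bounded error. It assumes no bound on the total disturbance, on its derivative, or on the sideslip, and it imposes no relation between curvature and damping. The negative statement shows that part of the range allowed in [1] is unusable, however large the damping is.

*Notation.* Subscripts $p$ and $o$ denote the positional and angular halves of a vector in $\mathbb R^6$. A bar over an angular vector removes its roll entry. $D$ denotes a Jacobian. Constants $C$ may change from line to line and never depend on $\omega$.

## 2. Preliminaries

### 2.1. Vehicle model

The inertia matrix is $M=\operatorname{blkdiag}\{m_1,m_2,m_2,M_o\}\succ0$ with $M_o$ diagonal, and $\mu=m_1/m_2$. The inputs are the thrust $\tau_u$ and the torque $\tau_o\in\mathbb R^3$:

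$$\frac{d}{dt}\big[(m_1bb^\top+m_2\Pi)V\big]=\tau_ub+F(t,\eta_p,R,V),\tag{1}$$

$$\dot\eta_o=T\nu_o,\qquad M_o\dot\nu_o+\nu_o\times M_o\nu_o+\Delta_o\nu_o=\tau_o+N(t,\eta_p,R,V).\tag{2}$$

Here $\Delta_o$ is constant, $|\theta|<\pi/2$, and

$$b=\begin{bmatrix}\cos\theta\cos\psi\\ \cos\theta\sin\psi\\-\sin\theta\end{bmatrix},\qquad T=\begin{bmatrix}1&\sin\phi\tan\theta&\cos\phi\tan\theta\\0&\cos\phi&-\sin\phi\\0&\sin\phi/\cos\theta&\cos\phi/\cos\theta\end{bmatrix}.$$

The unknown $F$ and $N$ collect drag, restoring terms, the Munk moment and disturbances. Projecting (1) gives

$$b^\top\dot V=\frac{\tau_u+b^\top F}{m_1}+(\mu^{-1}-1)V^\top\dot b,\qquad \Pi\dot V=(1-\mu)(b^\top V)\dot b+\frac{\Pi F}{m_2}.\tag{3}$$

**Assumption 1.** $F$ and $N$ are measurable in $t$. On compact sets of the other arguments they are bounded and Lipschitz in those arguments, uniformly in $t$.

A basic case is linear drag with an external force:

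$$F=-\rho\,\Pi V-\rho_ubb^\top V+F_e(t,\eta_p,R),\qquad \rho,\rho_u>0.\tag{4}$$

### 2.2. Reference path

The path is the zero set of $e_p=(s_1,s_2)$, where $s_1,s_2$ are smooth and have independent gradients on an open set $\mathcal D$. Let $\vartheta_\perp$ be the unit vector along $\nabla s_1\times\nabla s_2$. For a speed $U>0$ and a gain $k_p>0$, the convergence vector field of [1] is

$$h=U\vartheta_\perp-k_pn,\qquad n=\sum_{j=1}^2s_j\frac{\nabla s_j}{\|\nabla s_j\|}.\tag{5}$$

### 2.3. Control objective

The objective is to keep the vehicle in a tube $\mathcal T=\{W\le w_1\}$ and bring it into a thinner tube $\{W\le w_0\}$. Here $W$ is smooth on $\mathcal D$ and $w_0<w_1$. The next two assumptions are needed only for the positive result, in which $0<\delta_p<1$.

**Assumption 2 (entry angle).** $\mathcal T$ is compact, and

$$\nabla W^\top h<-\frac{1-\delta_p}{1+\delta_p}\|\nabla W\|\,\|h\|\qquad\text{on }\{w_0\le W\le w_1\}.\tag{6}$$

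If all data are periodic under a translation, as for a line or a helix, compactness is understood in the quotient.

Put $V_0=(bb^\top+\delta_p^{-1}\Pi)h$ and

$$\Phi=(1-\mu\delta_p)(b^\top h)\,b^\top Dh\,V_0+h^\top\Pi\Big[Dh\,V_0-\frac{\delta_p}{m_2}F(t,\eta_p,R,V_0)\Big].$$

**Assumption 3 (no stall).** For some $u_0\in(0,U)$, the infimum of $\Phi$ over $t\ge0$, $\eta_p\in\mathcal T$ and attitudes with $b^\top h=u_0$ is positive.

**Remark 1.** For the force (4), drag contributes $\rho\|\Pi h\|^2/m_2$ to $\Phi$. Since $\|h\|\ge U$, Assumption 3 holds for any given $u_0<U$ when $\rho$ is large, which is the setting of [1]. Evaluating $\Phi$ at $b^\top h=0$ shows that it also holds for all small $u_0$ if

$$\rho\|h\|^2+\frac{m_2}{\delta_p}h^\top Dh\,h-\delta_ph^\top F_e\ \ge\ \text{const}>0.\tag{7}$$

As $\|h\|^2=U^2+k_p^2\|n\|^2$, the term $h^\top Dh\,h=\frac12h^\top\nabla\|h\|^2$ vanishes on the path, whatever its curvature.

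## 3. The VFO-ADR controller

We use the controller of [1] for forward motion, with a common bandwidth and the linear roll law of its simulations. All gains are positive, and $\delta_p,\delta_o\in[0,1]$.

### 3.1. Dynamic level

Let $\hat B\succ0$ be the diagonal estimate of $M^{-1}$, with angular block $\hat B_o$. Define

$$\lambda_i=\frac1{M_{ii}\hat B_{ii}}\quad(i=1,4,5,6),\qquad \sigma=b^\top\hat\epsilon_p .$$

Exactly known inertia means $\lambda_i=1$. The inputs are

$$\tau_u=\frac{b^\top\hat d_p+k_1\sigma}{\hat B_{11}},\qquad \tau_o=\hat B_o^{-1}T^{-1}(\hat d_o+k_o\hat\epsilon_o).\tag{8}$$

Let $\eta_c$ be the integral of the commanded velocity. The innovation $\tilde y$ is the measured signal $\eta_c-\eta$ minus its estimate. With (8) substituted, the ESO reads

$$\begin{aligned}\dot{\tilde y}&=\dot\eta_c-\dot\eta-\hat\epsilon-3\omega\tilde y,&\qquad \dot{\hat d}&=\omega^3\tilde y,\\ \dot{\hat\epsilon}_p&=\Pi\hat d_p-k_1\sigma b+3\omega^2\tilde y_p,&\dot{\hat\epsilon}_o&=-k_o\hat\epsilon_o+3\omega^2\tilde y_o.\end{aligned}\tag{9}$$

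### 3.2. Kinematic level

Let $a(v)$ be the pitch and yaw of a non-vertical vector $v$, so that $a(ub)=(\theta,\psi)$ for $u>0$. The outer law is

$$h^*=h+\delta_p\hat\epsilon_p,\qquad u_c=b^\top h^*,\qquad \hat V=u_cb-\hat\epsilon_p,\qquad \bar e_a=a(h^*)-(\theta,\psi),$$

$$h_o^*=Da(h^*)\big[Dh\,\hat V+\delta_p\dot{\hat\epsilon}_p\big]+K_a\bar e_a+\delta_o\bar{\hat\epsilon}_o,\tag{10}$$

$$\dot\eta_{pc}=u_cb,\qquad \dot\eta_{oc}=\begin{bmatrix}-k_\phi\phi\\ Sh_o^*\end{bmatrix},\qquad S=\begin{bmatrix}\cos\phi&-\sin\phi\cos\theta\\ \sin\phi/\cos\theta&\cos\phi\end{bmatrix}.\tag{11}$$

Here $K_a$ is diagonal and $\dot{\hat\epsilon}_p$ is taken from (9). We use the exact Jacobian $Dh$, restoring a factor $k_p$ omitted in Appendix A of [1]. The yaw is read modulo $2\pi$, while the yaw error is continued as a real variable.

## 4. The main result and stability analysis

### 4.1. Slow and fast subsystems

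The angular command contains an acceleration estimate, so the two halves of the observer need different scalings. Define

$$x=(\eta_p,\eta_o,\hat\epsilon_p,\xi),\qquad \xi=\hat\epsilon_o-3\hat d_o/\omega,$$

$$z=(z_1,\dots,z_6)=\big(\omega^2\tilde y_p,\ \omega(\hat V-V),\ \hat d_p,\ \omega\tilde y_o,\ \dot\eta_o,\ \hat d_o/\omega\big).$$

For each $\omega$ this is a smooth change of the 30 closed-loop coordinates. Note that the true angular velocity is a fast variable. Equations (2), (8) and (9) become

$$\dot\eta_p=\hat V-z_2/\omega,\qquad \dot\eta_o=z_5,\qquad \dot{\hat\epsilon}_p=\Pi z_3+3z_1-k_1\sigma b,\qquad \dot\xi=-k_o(\xi+3z_6),\tag{12}$$

$$\begin{aligned}\dot z_1/\omega&=z_2-3z_1,&\qquad \dot z_4/\omega&=\dot\eta_{oc}-z_5-\xi-3z_6-3z_4,\\ \dot z_2/\omega&=\dot{\hat V}-\dot V,& \dot z_5/\omega&=Lz_6+\Psi/\omega,\\ \dot z_3/\omega&=z_1,&\dot z_6/\omega&=z_4,\end{aligned}\tag{13}$$

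where $L=T\operatorname{diag}\{\lambda_4,\lambda_5,\lambda_6\}T^{-1}$, $\nu_o=T^{-1}z_5$, and

$$\Psi=k_oL(\xi+3z_6)+\dot T\nu_o+TM_o^{-1}(N-\nu_o\times M_o\nu_o-\Delta_o\nu_o).$$

The vector $\hat V$ is a function of $x$, the command $\dot\eta_{oc}$ is affine in $z$, and $\dot b,\dot T$ are linear in $z_5$. Inserting (3) with $V=\hat V-z_2/\omega$ therefore gives the exact form

$$\dot x=B(x)z+f(x,Z),\qquad \dot z/\omega=A(x)z+Q(x,z)/\omega+g(t,x,Z,1/\omega),\tag{14}$$

with $Z=z/\omega$. The functions $A,B,Q$ are smooth and independent of $k_1$, and $Q$ is homogeneous quadratic in $z$. The functions $f,g$ are locally bounded and locally Lipschitz in $(x,Z,1/\omega)$, uniformly in $t$.

The controller is designed to operate near the set

$$\mathcal M=\mathcal A\cap\{\sigma=0\},\qquad \mathcal A=\{x:\ \phi=0,\ \bar e_a=0,\ \xi=0\}.$$

On $\mathcal A$ the vehicle is unbanked and $h^*=u_cb$ with $u_c>0$. The sideslip is not required to be small.

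### 4.2. Statement of the main result

Define

$$\begin{aligned}P_1(s)&=s^3+3s^2+3(1-\delta_p)s+\lambda_1,\qquad P_4(s)=s^3+3s^2+3s+\lambda_4,\\ P_i(s)&=\big[s^3+3s^2+3(1-\delta_o)s+\lambda_i\big](s+1)^3-\lambda_i\mu\delta_p(3s+1),\quad i=5,6.\end{aligned}\tag{15}$$

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Suppose that all four polynomials are Hurwitz, $0<\delta_p<1$, and Assumptions 2 and 3 hold. Fix $\theta_m<\pi/2$ and $r>0$, and let*

$$\mathcal K=\{x\in\mathcal M:\ W\le w_1,\ b^\top h\ge u_0,\ |\theta|\le\theta_m\}.$$

*Let $\mathcal K_0\subset\mathcal K$ be a compact set on which these three inequalities are strict. For every sufficiently large $k_1$ there are $c,C,\kappa,t_0,\omega_*>0$ with the following property. If*

$$\omega\ge\omega_*,\qquad \operatorname{dist}(x(0),\mathcal K_0)\le c,\qquad \|z(0)\|\le c\,\omega,$$

*then the solution exists up to the first time $t_\theta\le\infty$ at which $|\theta|=\theta_m$. On $[0,t_\theta)$ it satisfies*

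$$\eta_p\in\mathcal T,\quad b^\top h\ge u_0,\quad \operatorname{dist}(x,\mathcal K)\le r,\quad \|z(t)\|\le C\big(1+\|z(0)\|e^{-\kappa\omega t}\big),\tag{16}$$

*and $W\le w_0$ for $t_0\le t<t_\theta$.*

*If the vertical component of $h$ satisfies $|h_z|<u_0$ on $\mathcal T$, and $\theta_m$ is close enough to $\pi/2$, then $t_\theta=\infty$. If $t_\theta=\infty$ and $F$ is also uniformly Lipschitz in $t$, the inputs have an ultimate bound independent of $\omega$.*

*(b) Suppose that one of the polynomials has a root with positive real part, and let $\mathcal K\subset\mathcal M$ be any compact set. There is $c>0$ such that, for every $k_1$ and all sufficiently large $\omega$, the initial states whose solutions satisfy*

$$\operatorname{dist}(x(t),\mathcal K)\le c,\qquad\|z(t)\|\le c\,\omega\tag{17}$$

*for all large $t$ form a set of Lebesgue measure zero.*

For $r<c$ and large $\omega$, (16) eventually implies (17). Thus (b) is a converse of (a).

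**Remark 2.** Suppose the observer starts with $\tilde y=\hat\epsilon=\hat d=0$. Then (a) applies when the vehicle starts inside the tube, nearly unbanked, pointing nearly along $h$ with $|\theta|<\theta_m$, and with $V$ near $h$. These tolerances do not shrink as $\omega$ grows.

The Hurwitz conditions can be solved. For $i=5,6$ and $\lambda=\lambda_i\le9$, put $\ell=3(1-\delta_o)$. Let $X$ be the largest zero in $[0,5)$ of

$$\chi(v)=3v^3-(30+3\ell)v^2+(6\ell+8\lambda-1)v+\ell,$$

and set

$$\gamma_i=1-\frac{(10+3\ell+\lambda)X-6X^2-\ell}{3\lambda}.$$

**Proposition 2.** *Let $\lambda_5,\lambda_6\le9$. The four polynomials are Hurwitz if and only if*

$$\delta_p<1-\frac{\lambda_1}9,\qquad \lambda_4<9,\qquad \max\{\gamma_5,\gamma_6\}<\mu\delta_p<1.\tag{18}$$

*If one of these inequalities is strictly reversed, some root has positive real part. The number $\gamma_i$ has the sign of $\delta_o-(1-\lambda_i/9)$. For $\delta_o=1$, one has $\gamma_i<1$ exactly when $1/8<\lambda_i<8$, and then*

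$$\gamma_i=\frac1{\lambda_i}\left(3-\sqrt{\frac{19-2\lambda_i}{3}}\right)^3.\tag{19}$$

For $\lambda_i=\mu=1$, condition (18) reads $\delta_p<8/9$ when $\delta_o<8/9$. When $\delta_o=1$ it reads $0.2377\ldots<\delta_p<8/9$.

The upper limit can be raised by enlarging $\hat B_{11}$, that is, by deliberately underestimating the mass. This gives arbitrary accuracy at fixed $k_p$ and fixed damping.

**Corollary 1.** *Let the path be compact, let $\mu\le1$, and let Assumption 1 hold. Let $F$ be given by (4) with any $\rho>0$, and suppose that $\sup\vartheta_\perp^\top F_e<\rho U$ over all times, attitudes and points of the path. There are $k_*,C_*$, depending only on $s_1,s_2,U$, with the following property. For each $k_p\ge k_*$ and all $\delta_p<1$ close enough to $1$, the tuning*

$$\lambda_1<9(1-\delta_p),\qquad\lambda_4<9,\qquad\lambda_5,\lambda_6<9(1-\delta_o)$$

*meets the hypotheses of Proposition 1(a) on a tube independent of $\delta_p$. For the gains and initial states described there,*

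$$\|e_p(t)\|\le C_*\frac{U(1-\delta_p)}{k_p}\qquad\text{for }t_0\le t<t_\theta.$$

*For a horizontal path, the tube and $\theta_m$ can be chosen so that $t_\theta=\infty$.*

### 4.3. Proof of Proposition 1

The proof rests on four lemmas, which are proved in Section 4.4.

**Lemma 1.** *For $x\in\mathcal M$, $\det(sI-A(x))=P_1P_4P_5P_6$.*

Where $A$ is invertible, put $z^0=-A^{-1}g(t,x,0,0)$. The *reduced system* is $\dot x=f^0(t,x):=Bz^0+f(x,0)$.

**Lemma 2.** *The block $z^0_6$ is zero, and the reduced system satisfies*

$$\begin{aligned}\dot\xi&=-k_o\xi,&\qquad \dot{\bar e}_a&=-K_a\bar e_a+(1-\delta_o)\bar\xi+(I-S)h_o^*,\\ \dot\phi&=-k_\phi\phi-\xi_1,&\dot\sigma&=-k_1\sigma+\hat\epsilon_p^\top\dot b.\end{aligned}\tag{20}$$

*If $\delta_p>0$, then on $\mathcal A$ it also satisfies*

$$\begin{gathered}\dot\eta_p=V_0-(1-\delta_p)\sigma b,\\ \big[(1-\mu\delta_p)b^\top h+\mu\delta_p(1-\delta_p)\sigma\big]\dot b=\Pi\Big[Dh\,\dot\eta_p-\frac{\delta_p}{m_2}F(t,\eta_p,R,\dot\eta_p)\Big].\end{gathered}\tag{21}$$

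**Lemma 3.** *Let $A$ be Hurwitz on a compact set $\mathcal B$, and let $\beta(x)$ be smooth. There are $C,\kappa>0$ such that the following holds for all small $c$ and large $\omega$. If $\|z(0)\|\le c\,\omega$, then, while $x\in\mathcal B$, the bound on $z$ in (16) holds and*

$$\Big|\beta(x(t_2))-\beta(x(t_1))-\int_{t_1}^{t_2}D\beta\,f^0\,dt\Big|\le C\Big(c+\frac{1+t_2-t_1}\omega\Big).\tag{22}$$

*If $x$ stays in $\mathcal B$ forever and $F$ is uniformly Lipschitz in $t$, then $\limsup_{t\to\infty}\|z-z^0\|\le C/\omega$.*

**Lemma 4.** *Suppose that the spectrum of $A$ is constant on a compact set $\mathcal K$ and meets the open right half-plane. Then the conclusion of Proposition 1(b) holds for (14).*

Part (b) follows from Lemmas 1 and 4. We prove part (a) in three steps.

*Step 1: the aligned set.* Write

$$V_0=\frac{1+\delta_p}{2\delta_p}\,h+\frac{1-\delta_p}{2\delta_p}(I-2bb^\top)h.\tag{23}$$

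The matrix $I-2bb^\top$ is orthogonal. Hence, for every attitude, the angle between $V_0$ and $h$ is at most $\arcsin\frac{1-\delta_p}{1+\delta_p}$. This is an instance of the Kantorovich inequality. By (6), (21) and (23), the reduced system has $\dot W<0$ on $\mathcal K\cap\{W\ge w_0\}$.

Since $P_5(0)>0$, we have $\mu\delta_p<1$. On $\mathcal K\cap\{b^\top h=u_0\}$, equation (21) gives

$$(1-\mu\delta_p)\,u_0\,\frac{d}{dt}(b^\top h)=\Phi>0.$$

Both inequalities are uniform in $t$.

Near $\mathcal K$ we may use $(\sigma,\bar e_a)$ as coordinates in place of $\hat\epsilon_p$. Indeed, $\bar e_a$ fixes the direction of $h^*$, and $b^\top h^*=b^\top h+\delta_p\sigma>0$ fixes its length. Let $\mathcal B_0\subset\mathcal A$ be defined like $\mathcal K$, but with $|\sigma|\le r_1$ in place of $\sigma=0$. Choose $r_1$ so small that on $\mathcal B_0$:

- $A$ is Hurwitz, which is possible by Lemma 1;
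- $\operatorname{dist}(x,\mathcal K)<r$;
- the coefficient of $\dot b$ in (21) is positive;
- the two inequalities above persist.

Neither $A$ nor (21) contains $k_1$. So $r_1$ and $C_0=\sup_{t,\mathcal B_0}|\hat\epsilon_p^\top\dot b|$ are independent of $k_1$. Fix $k_1>C_0/r_1$. By (20), $|\sigma|$ then decreases strictly where $|\sigma|=r_1$.

*Step 2: a neighbourhood.* Thicken $\mathcal B_0$ to a compact set $\mathcal B$ by allowing

$$\|\bar e_a\|\le r_2,\qquad|\phi|\le r_3,\qquad\|\xi\|\le r_4.$$

The field $f^0$ is Lipschitz in $x$ uniformly in $t$, so the conclusions of Step 1 persist for small $r_2,r_3,r_4$. On $\mathcal B$ we have $\|(I-S)h_o^*\|\le C|\phi|$. Decrease $r_3$, and then $r_4$, until

$$Cr_3+r_4<\lambda_{\min}(K_a)r_2,\qquad r_4<k_\phi r_3.$$

By (20), $f^0$ points strictly inward on the three new faces.

Consider the six face functions

$$W-w_1,\quad u_0-b^\top h,\quad\sigma^2-r_1^2,\quad\|\bar e_a\|^2-r_2^2,\quad\phi^2-r_3^2,\quad\|\xi\|^2-r_4^2,$$

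together with $W-w_0$. By compactness there are $\varrho,\upsilon>0$ such that each of these seven functions $\beta$ satisfies $D\beta\,f^0\le-\upsilon$ on $\mathcal B\cap\{\beta\ge-\varrho\}$. We may also assume that the six face functions are below $-\varrho$ near $\mathcal K_0$.

*Step 3: the full system.* Take $c$ small and $\omega$ large. As long as $x$ has not left $\mathcal B$, (22) gives

$$\beta(x(t_2))-\beta(x(t_1))\le\frac\varrho2-\frac\upsilon2(t_2-t_1)$$

on every interval where $\beta\ge-\varrho$. Thus none of the seven functions can climb from $-\varrho$ to $0$. Since $z$ is bounded while $x\in\mathcal B$, the solution continues and stays in $\mathcal B$ until $|\theta|=\theta_m$. This proves (16).

The same estimate shows that $W-w_0$ is at most $-\varrho$ at some time before $t_0=2(w_1-w_0+2\varrho)/\upsilon$, unless $t_\theta$ comes first. From then on $W\le w_0$.

Next, $u_0\le b^\top h\le\|h\|\cos\theta+|h_z|$. If $|h_z|<u_0$ on $\mathcal T$, this bounds $\cos\theta$ below independently of $\theta_m$, so $t_\theta=\infty$ for $\theta_m$ near $\pi/2$.

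Finally, $z_6^0=0$ and the last claim of Lemma 3 give an ultimate bound on $\hat d_o=\omega z_6$ that is uniform in $\omega$. The other terms in (8) are bounded by (16). ∎

### 4.4. Proofs of Lemmas 1–4

*Proof of Lemma 1.* Freeze $x\in\mathcal M$ and consider $z'=A(x)z$. Let $b'=(\partial b/\partial\eta_o)z_5$, which is orthogonal to $b$. On $\mathcal M$ we have $h^*=u_cb$, $b^\top\hat V=u_c$ and $S=I$. The part of $\dot u_c$ coming from $B(x)z$ is therefore

$$h^{*\top}b'+\delta_pb^\top(\Pi z_3+3z_1)=3\delta_pb^\top z_1 .$$

Using $\dot{\hat V}=\dot u_cb+u_c\dot b-\dot{\hat\epsilon}_p$ and (3), we obtain

$$\begin{aligned}b^\top z_2'&=-3(1-\delta_p)b^\top z_1-\lambda_1b^\top z_3-(\mu^{-1}-1)\hat V^\top b',\\ \Pi z_2'&=\mu u_cb'-\Pi z_3-3\Pi z_1.\end{aligned}\tag{24}$$

Differentiating $a(ub)=(\theta,\psi)$ gives $Da(h^*)b=0$ and $Da(h^*)u_cb'=\bar z_5$. So for $j=1,2,3$, the vectors $y_j=Da(h^*)z_j\in\mathbb R^2$ are coordinates for $\Pi z_j$. At $\phi=0$ the matrix $L$ equals $\operatorname{diag}\{\lambda_4,\lambda_5,\lambda_6\}$, except for the entry $L_{13}=(\lambda_6-\lambda_4)\sin\theta$. From (10)–(13) and (24),

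$$\begin{aligned}y_1'&=y_2-3y_1,&\quad\bar z_4'&=\delta_p(y_3+3y_1)-\bar z_5-3(1-\delta_o)\bar z_6-3\bar z_4,\\ y_2'&=\mu\bar z_5-y_3-3y_1,&\bar z_5'&=\operatorname{diag}\{\lambda_5,\lambda_6\}\bar z_6,\\ y_3'&=y_1,&\bar z_6'&=\bar z_4.\end{aligned}$$

These are two closed six-dimensional systems, one for pitch and one for yaw. Each is equivalent to the scalar pair

$$(s+1)^3y_3=\mu\bar z_5,\qquad\big[s^3+3s^2+3(1-\delta_o)s+\lambda_i\big]\bar z_5=\lambda_i\delta_p(3s+1)y_3,$$

whose characteristic polynomial is $P_i$.

They drive two remaining blocks: the components of $z_1,z_2,z_3$ along $b$, and the roll components of $z_4,z_5,z_6$. By (13) and (24), these blocks have characteristic polynomials $P_1$ and $P_4$. The whole system is block triangular, which proves the claim. ∎

*Proof of Lemma 2.* Set $Z=0$ and $1/\omega=0$ on the right of (13), and equate the right-hand sides to zero. This gives $z_1=z_2=z_4=z_6=0$. The other two equations say that $\dot\eta_o=\dot\eta_{oc}-\xi$ and that $\hat V$ obeys (3).

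Now $\dot\eta_p=\hat V$, so the first term of (10) is the exact derivative of $a(h^*)$. Also $\hat\epsilon_o=\xi$. Substitution into (10)–(12) gives (20).

On $\mathcal A$, the identity $h^*=u_cb$ yields

$$\hat\epsilon_p=\sigma b-\Pi h/\delta_p,\qquad u_c=b^\top h+\delta_p\sigma.$$

This proves the first line of (21). By (20), $\dot{\bar e}_a=0$ on $\mathcal A$, so $u_c\dot b=\Pi Dh\,\dot\eta_p+\delta_p\Pi\dot{\hat\epsilon}_p$. From $\hat\epsilon_p=u_cb-\hat V$ and (3),

$$\Pi\dot{\hat\epsilon}_p=\big[u_c-(1-\mu)(u_c-\sigma)\big]\dot b-\Pi F/m_2 .$$

Eliminating $\Pi\dot{\hat\epsilon}_p$ gives the second line. ∎

*Proof of Lemma 3.* Let $H_0(x)\succ0$ solve $A^\top H_0+H_0A=-I$, and put $Y=z^\top H_0z$. For $x\in\mathcal B$ and $\|Z\|\le1$, (14) gives

$$\dot Y/\omega\le-\|z\|^2+C\|z\|+C(\|Z\|+1/\omega)\|z\|^2.$$

Choose $c_1\le1$ and a lower bound on $\omega$ so that the last term is at most $\frac12\|z\|^2$ when $\|Z\|\le c_1$. While $\|Z\|\le c_1$, the comparison lemma gives the bound on $z$ in (16). That bound implies $\|Z\|\le C(c+1/\omega)<c_1$, so it persists while $x\in\mathcal B$.

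For (22) we use the usual first-order correction of a slow variable [13]:

$$\tilde\beta=\beta-\omega^{-1}D\beta\,BA^{-1}z.$$

On differentiation along (14), the terms $D\beta\,Bz$ cancel and leave

$$\dot{\tilde\beta}=D\beta\,f^0+O\big((1+\|z\|)^2/\omega\big).$$

The integral of the remainder is at most $C(t_2-t_1)/\omega+Cc^2$. Also $|\tilde\beta-\beta|\le C(c+1/\omega)$. This proves (22) without differentiating $F$ or $N$.

If $F$ is Lipschitz in $t$, so is $z^0$, because $N$ does not enter $z^0$. Once $\|z\|\le C$, we have

$$\omega^{-1}\frac{d}{dt}(z-z^0)=A(z-z^0)+O(1/\omega).$$

The quadratic form $H_0$, applied to $z-z^0$, gives the last claim. ∎

*Proof of Lemma 4.* We use an invariant cone. Let primes denote derivatives with respect to $\omega t$. Then

$$x'=BZ+f/\omega,\qquad Z'=AZ+Q(x,Z)+g/\omega.$$

Choose $\varsigma>0$ below every positive real part in the spectrum of $A$ on $\mathcal K$, and put

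$$J(x)=\begin{bmatrix}0&B\\0&A\end{bmatrix},\qquad G=J-\varsigma I.$$

On a fixed compact neighbourhood of $\mathcal K$, the matrix $G$ has no imaginary eigenvalues. Its unstable and stable projections $\Lambda_+\ne0$ and $\Lambda_-$ are smooth there. Define

$$H=2\int_0^\infty\Big[(e^{-Gs}\Lambda_+)^\top e^{-Gs}\Lambda_+-(e^{Gs}\Lambda_-)^\top e^{Gs}\Lambda_-\Big]ds.$$

This matrix is smooth, is positive on the range of $\Lambda_+$, and satisfies

$$J^\top H+HJ-2\varsigma H=2(\Lambda_+^\top\Lambda_++\Lambda_-^\top\Lambda_-)\succeq I.\tag{25}$$

Since $J$ annihilates vectors $(\Delta x,0)$, (25) makes $H$ uniformly negative definite on them. So there is $C_1$ such that, for $\Delta=(\Delta x,\Delta Z)$,

$$\Delta^\top H\Delta>0\quad\Longrightarrow\quad\|\Delta\|\le C_1\|\Delta Z\|.$$

Take two solutions satisfying (17) for all $t\ge j$, where $j$ is an integer. Let $\Delta$ be their difference, and put $Y=\Delta^\top H\Delta$, with $H$ evaluated along the first solution. While $Y>0$ we have $\|\Delta\|\le2C_1c$, and

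$$\|\Delta'-J\Delta\|\le(Cc+C'/\omega)\|\Delta\|,\qquad\|H'\|\le Cc+C'/\omega.$$

Only $C'$ depends on $f$ and $g$, and hence on $k_1$. Choose $c$ small, and then $\omega$ large. By (25), $Y'\ge2\varsigma Y$ while $Y>0$. A positive $Y$ would therefore grow without bound, contradicting $\|\Delta\|\le2C_1c$. Hence $Y\le0$ at time $j$.

Let $\mathcal E_j$ be the set of states at time $j$ whose solutions satisfy (17) from then on. It is closed. Near each of its points, one fixed vector $v$ satisfies $v^\top Hv>0$. Locally, every line parallel to $v$ thus meets $\mathcal E_j$ at most once, and $\mathcal E_j$ is null by Fubini's theorem.

The flow from time $0$ to time $j$ is locally bi-Lipschitz where defined, so the preimage of $\mathcal E_j$ is null. The union over $j$ is null as well. ∎

### 4.5. Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* By Routh's test, a cubic $s^3+3s^2+\alpha s+\lambda$ with $\alpha\ge0$ and $\lambda>0$ is Hurwitz exactly when $\lambda<3\alpha$. It has roots with positive real part when $\lambda>3\alpha$. This settles $P_1$ and $P_4$.

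For $i=5,6$, treat $\gamma=\mu\delta_p$ as a real parameter and put $q=\lambda(1-\gamma)=P_i(0)$. If $q<0$ there is a positive real root, and if $q=0$ there is a zero root. Assume $q>0$. Expansion gives $P_i(\mathrm i\nu)=E(\nu^2)+\mathrm i\nu O(\nu^2)$, where

$$\begin{aligned}E(v)&=q-(3+3\ell+3\lambda)v+(12+\ell)v^2-v^3,\\ O(v)&=\ell+3q-(10+3\ell+\lambda)v+6v^2.\end{aligned}$$

Note that $O-3E=\chi$.

By the Hermite–Biehler theorem [14], a polynomial with positive coefficients is Hurwitz exactly when the zeros of $E$ and $O$ are positive, simple and interlacing, with the smallest belonging to $E$. Here $E(0)>0$ and $E(+\infty)=-\infty$. So $P_i$ is Hurwitz exactly when $O$ has zeros $0<v_1<v_2$ with $E(v_1)<0<E(v_2)$, that is, with

$$\chi(v_1)>0>\chi(v_2).\tag{26}$$

Real zeros of $O$ are positive and have sum at most $28/6$, so they lie in $(0,5)$. Moreover,

$$\chi(0)=\ell\ge0,\qquad\chi(5)=40\lambda-380-44\ell<0,$$

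and $\chi(v)/v$ is strictly convex for $v>0$. Hence $X$ exists, $\chi>0$ on $(0,X)$, and $\chi<0$ on $(X,5]$. Condition (26) therefore means $v_1<X<v_2$, or equivalently $O(X)<0$. Since $O(X)=3\lambda(\gamma_i-\gamma)$, this is the condition $\gamma>\gamma_i$.

An imaginary root requires a common positive zero of $O$ and $\chi$. That zero must be $X$, which forces $\gamma=\gamma_i$. Thus $\gamma<\min\{\gamma_i,1\}$ gives a root with positive real part. The remaining case $\gamma=1<\gamma_i$ does not give a purely marginal polynomial either. If it did, the roots of $P_i$ would lie in the closed left half-plane, so the zeros of $E$ and $O$ would be nonnegative and interlace weakly, by continuity. Then $v_2\in(0,5)$ and $\chi(v_1)\ge0\ge\chi(v_2)$, giving $v_1\le X\le v_2$ and $O(X)\le0$, a contradiction.

At $\gamma=0$, $P_i$ is $(s+1)^3$ times the cubic with $\alpha=\ell$. There are three cases:

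- If $\lambda<3\ell$, it is Hurwitz, so $\gamma_i<0$.
- If $\lambda=3\ell$, it has imaginary roots, so $\gamma_i=0$.
- If $\lambda>3\ell$, it has unstable roots, which persist for small $\gamma>0$, so $\gamma_i>0$.

Finally let $\ell=0$. For $\lambda\le1/8$ we have $X=0$ and $\gamma_i=1$. For $\lambda>1/8$,

$$X=5-\sqrt{(76-8\lambda)/3},\qquad 8\lambda=1+30X-3X^2,$$

and substitution gives

$$8\lambda\gamma_i=(1+X)^3,\qquad 8\lambda(1-\gamma_i)=X(3-X)(9+X).$$

The first identity is (19). The second shows that $\gamma_i<1$ exactly when $X<3$, that is, when $\lambda<8$. ∎

*Proof of Corollary 1.* The tuning gives $\gamma_5,\gamma_6<0$, so (18) holds. Shrink $\mathcal D$ to a small neighbourhood of the path and take

$$W=\frac12\sum_{j=1}^2\frac{s_j^2}{\|\nabla s_j\|}.$$

Then $W$, $\|n\|^2$ and $\|e_p\|^2$ are comparable, and $\|\nabla W-n\|\le C_2\|n\|^2$. The constants depend only on $s_1,s_2$.

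Put $k_*=4C_2U$. Take $w_1$ so small that $\mathcal T$ is compact and $k_p\|n\|\le U$ on it. There $\|h\|\le2U$ and $\|\nabla W\|\le2\|n\|$, so

$$\nabla W^\top h+\frac{1-\delta_p}{1+\delta_p}\|\nabla W\|\|h\|\le-\frac{k_p}2\|n\|^2+4U(1-\delta_p)\|n\|.$$

The right side is negative when $\|n\|>8U(1-\delta_p)/k_p$. Thus Assumption 2 holds for $\delta_p$ near $1$, with $w_0$ a fixed multiple of $[U(1-\delta_p)/k_p]^2$.

On the path, at $\delta_p=1$ and $b^\top h=0$, we have $m_2\Phi=\rho U^2-U\vartheta_\perp^\top F_e$. This is uniformly positive. By compactness, Assumption 3 holds for all small $u_0$, $w_1$ and $1-\delta_p$.

On a horizontal path $h_z=0$, so a further reduction of $w_1$ gives $|h_z|<u_0$ on $\mathcal T$. ∎

## 5. Examples

Examples A and B use the line $s_1=y$, $s_2=z$, the force (4), and $N=0$. In this section $y$ and $z$ denote Cartesian coordinates.

**(A) The entry angle is sharp.** Let $W=(y^2+z^2)/2$. Inequality (6) holds exactly at distances from the line greater than

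$$d_*=\frac{U(1-\delta_p)}{2k_p\sqrt{\delta_p}}.$$

Under its other hypotheses, Proposition 1(a) therefore gives every ultimate distance bound above $d_*$. This value contains neither the damping nor the force.

It is attained. Consider uniform motion at $y=d_*$, $z=0$, $\phi=0$, with

$$b=\frac{(\sqrt{\delta_p},-1,0)}{\sqrt{1+\delta_p}},\qquad V=\frac{U(1+\delta_p)}{2\delta_p}e_1,$$

under the constant force $F_e=\rho\Pi V$. Then $h=(bb^\top+\delta_p\Pi)V$. Substitution shows that this motion solves the full closed loop, for every $\omega$ and $k_1$, with

$$\tilde y=0,\qquad\hat\epsilon_p=-\Pi V,\qquad\hat d_p=\hat B_{11}\rho_u(b^\top V)b,\qquad\hat\epsilon_o=\hat d_o=0.$$

The example is compatible with Assumption 3. Indeed, $\delta_p\|F_e\|<\rho U/\sqrt2$ and $h^\top Dh\,h\ge-k_p\|h\|^2$, so (7) holds when $4m_2k_p<\delta_p\rho$. Hence the constant in (6) cannot be lowered.

**(B) Instability without any disturbance.** Let $F_e=0$. Motion along the line with $\eta_o=0$ is invariant and exactly linear. By (8) and (9), its characteristic polynomial is

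$$s\Big(s+\frac{\rho_u}{m_1}\Big)\big[(s+3\omega)(s+k_1)+3(1-\delta_p)\omega^2\big]+\lambda_1\omega^2\big[(\omega+3k_1)s+\omega k_1\big].$$

After replacing $s$ by $\omega s$ and dividing by $\omega^4$, this tends to $sP_1(s)$. So for $\delta_p>1-\lambda_1/9$ and large $\omega$, there are solutions, starting arbitrarily near the steady motion, along which $\tilde y$ grows at an exponential rate of order $\omega$.

The observation error obeys a Hurwitz linear system driven by the derivative of the total disturbance [1]. That derivative is therefore unbounded on these solutions, and the bound presupposed in Proposition 1 of [1] fails.

**(C) The vehicle simulated in [1].** Dropping its roll–yaw product of inertia leaves $\mu=1$ and

$$(\lambda_1,\lambda_4,\lambda_5,\lambda_6)\approx(0.806,\ 0.748,\ 0.807,\ 0.845).$$

For $\delta_o=1$, condition (18) gives approximately $0.26<\delta_p<0.91$. For $\delta_o\le0.9$ there is no lower limit. The four pairs $(\delta_p,\delta_o)$ tabulated in [1] are $(0,0)$, $(0.25,0.33)$, $(0.5,0.66)$ and $(0.75,1)$, and all satisfy (18). The pairs $(0.95,0)$ and $(0.2,1)$ are also allowed in [1], but fall under Proposition 1(b).

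## 6. Conclusions

For the vehicles considered, the admissible compensation at high observer bandwidth is fixed by inertia ratios alone. The surge loop imposes $\delta_p<1-\lambda_1/9$. Strong angular compensation imposes a lower limit as well, because the attitude loops are then stabilized through the drift estimate. Inside this region the limiting velocity lies in a cone around the guiding field, which yields a sharp tube condition.

The positive result is local. It needs a large surge gain, the no-stall inequality and a pitch away from $\pm\pi/2$, and the threshold $\omega_*$ is not computed. The marginal cases of (18), products of inertia, unequal bandwidths, measurement noise and actuator limits are not covered.
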